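# Which distributions can an unbiased MCMC estimator have?

Claude

*Autonomous unpublished manuscript*

Wang [16] and Wang and Wang [17] estimate $g(\mathbb E_\pi f)$ without bias by feeding copies of the Jacob–O'Leary–Atchadé estimator $\hat H$ [9] into the multilevel scheme of Blanchet and Glynn [3]. Their assumptions involve the range and the moments of the law $\tilde\pi$ of $\hat H$. We ask which laws $\tilde\pi$ occur when the chain is fixed and the coupling varies. We answer this for aperiodic regenerative chains whose cycles have exponential tails and a nonsingular sum, with all couplings allowed, Markovian or not.

A law occurs with finite expected meeting time exactly when it has the right mean, lies on no hyperplane, and integrates $|h|^2/\log(2+|h|)$. It occurs with an exponentially tailed meeting time exactly when, in addition, it has exponential tails. In dimension one, the least expected meeting time compatible with variance $\varepsilon$ is $\log(1/\varepsilon)/\sqrt{2\pi e}+O(1)$. These are existence results. Like maximal couplings, our couplings depend on the law of the chain, and they are not offered as algorithms.

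## Estimator

Let $P$ be a Markov kernel on a Polish space, with initial law $\pi_0$ and limiting law $\pi$. Let $f$ be a measurable map into $\mathbb R^d$ and put $\mu=\mathbb E_\pi f$. In [16], $f$ is the identity. A *coupling* is a joint law of two $P$-chains $X,Y$, both started from $\pi_0$, for which

$$\tau=\min\{t\ge1:\ X_s=Y_{s-1}\text{ for all }s\ge t\}$$

is almost surely finite. The estimator is

$$\hat H=f(X_0)+\sum_{t=1}^{\tau-1}\big(f(X_t)-f(Y_{t-1})\big).$$

We do not require that the pair be Markov, that $\tau$ be a stopping time, or that the chains avoid each other before $\tau$. Some such freedom is needed. If $P(x,\cdot)=\pi$, $\pi_0$ is a point mass and $f$ is bounded, then every Markovian coupling as in [9] with $\mathbb E\tau<\infty$ has $\mathbb E(\hat H\mid X_1)=f(X_1)$. Its law $\tilde\pi$ is therefore at least as dispersed as that of a perfect sample.

We say that $Z$ has *exponential tails* if $\mathbb Ee^{c|Z|}<\infty$ for some $c>0$. Our conditions concern only the chain and $f$.

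- **Assumption 1:** On a possibly enlarged probability space, the path of the chain is a concatenation of independent finite strings $\omega_0,\omega_1,\dots$, where the *cycles* $\omega_1,\omega_2,\dots$ are nonempty and identically distributed. The sums of $1+|f|$ over $\omega_0$ and over $\omega_1$ have exponential tails. Writing $\ell_i$ for the length of $\omega_i$, the support of $\ell_1$ has greatest common divisor one.
- **Assumption 2:** Let $s_i$ be the sum of $f$ over $\omega_i$. The law of $s_1$ is not singular with respect to Lebesgue measure on $\mathbb R^d$.

Splitting [14] gives Assumption 1 for bounded $f$ and a geometrically ergodic chain with a one-step minorization, started from $\pi$-almost any point. For example, both assumptions hold for a geometrically ergodic random walk Metropolis chain with positive continuous target and proposal densities, if $f$ is bounded, $C^1$ and of rank $d$ somewhere. Lattice-valued $f$ is excluded.

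### Theorem 1:

Under **assumptions 1** and **2**, let $\nu$ be a probability measure on $\mathbb R^d$.

**(a)** There is a coupling with $\hat H\sim\nu$ and $\mathbb E\tau<\infty$ if and only if $\nu$ has mean $\mu$, is not concentrated on an affine hyperplane, and satisfies

$$\int\frac{|h|^2}{\log(2+|h|)}\,\nu(dh)<\infty .$$

**(b)** There is a coupling with $\hat H\sim\nu$ for which $\tau$ has exponential tails if and only if $\nu$ has mean $\mu$, is not concentrated on an affine hyperplane, and has exponential tails.

Three consequences show how much of the theory in [16] depends on the coupling.

1. With exponentially tailed $\tau$, $\hat H$ can have exactly the law of $f(X)$, $X\sim\pi$. By the cycle formula for $\pi$, this law satisfies the conditions in (b).
2. Suppose $g$ is defined only near $\mu$, with $\alpha$-Hölder derivative, $0<\alpha\le1$. Take $\nu$ uniform on a small ball around $\mu$. All averages of copies of $\hat H$ then stay in the ball, and the level differences of [16] satisfy $\mathbb E\Delta_n^2=O(2^{-(1+\alpha)n})$. For a geometric level with parameter in $(1/2,1-2^{-(1+\alpha)})$, the estimator of [16] is thus unbiased, with finite variance and finite expected total meeting time.
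3. Even for bounded $f$, a coupling with $\mathbb E\tau<\infty$ can give $\hat H$ infinite variance, but only by a logarithm.

Earlier work bounds the moments of $\hat H$ for a given Markovian coupling; see [9], Douc et al. [4], Atchadé and Jacob [1], and Papp and Power [15]. We know of no earlier description of the attainable laws. The $\delta$-transformation in [17] treats the domain of $g$ by modifying $\hat H$ after it is generated, and Jacob and Thiery [8] show that no such general modification can enforce nonnegativity. Our question is of Skorokhod type. Mörters and Redl [11] solve a different embedding problem for shifted chains, in which the position is prescribed. Logarithmic corrections at arbitrary random times go back to Barlow, Jacka and Yor [2].

One case of consequence 1 is explicit. If $P(x,\cdot)\ge\kappa\pi_0$ for all $x$, obtain $Y$ from the split chain $X$ by deleting the last state before the first regeneration. Then $\hat H$ is $f$ at the deleted state, which is the perfect sample of Murdoch and Green [12].

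The proof uses two published results. Throughout, $\|\cdot\|$ is the total variation norm, normalized so that $\|\delta_0-\delta_1\|=2$.

- *Maximal coupling* (Goldstein [6], extending Griffeath [7]). Any two random sequences $(A_t),(B_t)$ in a Polish space can be coupled so that, for all $t$,
$$\mathbb P(A_s\ne B_s\text{ for some }s\ge t)=\tfrac12\|\mathcal L((A_s)_{s\ge t})-\mathcal L((B_s)_{s\ge t})\|.$$
- *Fast Bernoulli factories* (Nacu and Peres [13, Theorem 2]). Let $\psi:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. One algorithm turns $p$-coins into a $\psi(p)$-coin for every $p\in I$, using a number of tosses with exponential tails.

***Proof:***

We attach the desired value of $\hat H$ to $Y$ as a mark, and then couple the chains together with their running sums. This succeeds quickly if the mark has the correct moment generating function under every small exponential tilt of the chain. A Bernoulli factory produces such a mark. Below, $c,C$ are positive constants that may change from line to line.

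**Step 1: Preparation.** Replacing $f$ by $f-\mu$ preserves the assumptions and shifts $\hat H$ by $-\mu$. So assume $\mu=0$, and hence $\mathbb Es_1=0$. With $S_t=\sum_{j<t}f(X_j)$, and $S^Y_t$ defined likewise,

$$\hat H=S_t-S^Y_{t-1}\quad\text{on }\{\tau\le t\}.\tag{1}$$

Merge the cycles into groups of one or two, using fair coins. This preserves Assumption 1. The convolution square of a nonzero integrable density is bounded below on some ball. So for the new cycles there are $\ell_*,y_*$ and $\kappa,r_0>0$ with

$$\mathbb P(\ell_1=\ell_*,\,s_1\in dy)\ge\kappa\, q(y-y_*)\,dy,\qquad q(y)\propto\big(1-|y|^2/r_0^2\big)_+^{120},$$

where $q$ is a probability density. We may therefore declare each cycle *free* with probability $\kappa$, in such a way that the successive free cycles have length $\ell_*$ and sums $y_*+\gamma_1,y_*+\gamma_2,\dots$, with $\gamma_i$ i.i.d. of density $q$.

The remaining randomness $\mathcal E$ is independent of $\gamma=(\gamma_i)$. It consists of $\omega_0$, the labels, the other cycles, and uniform variables that fill in the free cycles given their sums. Put $G_n=\gamma_1+\dots+\gamma_n$, and let $n(t)$ count the free cycles completed within the first $t$ states. Then $n(t)$ is $\mathcal E$-measurable, and

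$$\mathbb P(n(t)<ct)\le Ce^{-ct},\qquad \sup_n\mathbb E\,\#\{t:n(t)=n\}<\infty.\tag{2}$$

We have $\|\partial^\alpha q^{*n}\|_1\le Cn^{-|\alpha|/2}$ for $|\alpha|\le3$. For $|\alpha|=1$, the score of $G_n$ is the conditional expectation of the average of $n$ independent square-integrable scores. For larger $|\alpha|$, split $q^{*n}$ into $|\alpha|$ factors. By Taylor's formula, if $1\le j\le3$ and a signed measure $a$ annihilates polynomials of degree less than $j$, then

$$\|a*q^{*n}\|\le Cn^{-j/2}\int|y|^j\,|a|(dy).\tag{3}$$

**Step 2: Necessity.** Apply Bernstein's maximal inequality to the cycle sums, and a union bound to the incomplete cycle. This gives

$$\mathbb P\Big(\max_{t\le n}|S_t|>x\Big)\le Ce^{-cx^2/n}+Cne^{-cx}.$$

Hence $S^*=\max_{t\le\tau}|S_t|+\max_{t\le\tau}|S^Y_t|$, which bounds $|\hat H|$, satisfies

$$\mathbb P(S^*>2x)\le\mathbb P(\tau>n)+Ce^{-cx^2/n}+Cne^{-cx}.$$

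If $\tau$ has exponential tails, taking $n=\lceil x\rceil$ shows that $\hat H$ does too.

If $\mathbb E\tau<\infty$, take $x=2^k$ and $n=\lceil c'4^k/k\rceil$, with $c'$ so small that the last two terms are $O(8^{-k})$. Multiplying by $4^k/k$ and summing over $k$ gives $\mathbb E[(S^*)^2/\log(2+S^*)]<\infty$. Since $|S_t-S^Y_{t-1}|\le S^*$ for all $t$, dominated convergence and the renewal theorem give $\mathbb E\hat H=\lim_t\mathbb Ef(X_{t-1})=0$.

Finally, suppose $u\cdot\hat H$ is constant for some $u\neq0$. Then it is zero. The lower bound of Theorem 2 below, applied to $u\cdot f$, forces $\mathbb E\tau=\infty$. The proof of that bound uses only (1) and Lemma 2.

**Step 3: From marks to couplings.** A *mark* is a random signed measure $K$ on $\mathbb R^d$, defined jointly with $X$, with $\mathbb E\|K\|<\infty$. Define

$$\Theta_t(X,h)=(h+S_t;\,X_t,X_{t+1},\dots),\qquad K^{(t)}(A)=\mathbb E\int 1_A(\Theta_t(X,h))\,K(dh),$$

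$$D_t(K)=\tfrac12\big\|\delta_0^{(t)}-K^{(t-1)}\big\|,\qquad t\ge1 .$$

Since $\Theta_{t+1}$ is a function of $\Theta_t$, the sequence $D_t(K)$ is nonincreasing.

**Lemma 1.** *If $K$ is almost surely a probability measure and $D_t(K)\to0$, there is a coupling with $\hat H\sim\mathbb EK$ and $\mathbb P(\tau>t)\le D_t(K)$ for all $t\ge1$.*

*Proof.* Let $Y$ be a copy of the chain and draw $h$ from its mark. Couple $A_t=\Theta_t(X,0)$ and $B_t=\Theta_{t-1}(Y,h)$, $t\ge1$, maximally, and restore $X_0$ from its conditional law given $A_1$. If $A_t=B_t$, then $\tau\le t$, and $\hat H=h$ by (1). ∎

To compare marks, let $\Gamma$ be a signed measure on pairs $(\gamma,h)$. Write $|\Gamma|_n$ for the norm of its image under $(h+G_n,\gamma_{n+1},\gamma_{n+2},\dots)$. This is nonincreasing in $n$. A mark $\Gamma$ that depends only on $\gamma$ is identified with $\mathsf P(d\gamma)\Gamma(dh)$, where $\mathsf P$ is the law of $\gamma$. Given $\mathcal E$, the variable $\Theta_t(X,h)$ is a function of $(h+G_{n(t)},\gamma_{n(t)+1},\dots)$. So for such a mark and any mark $K$,

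$$D_t(K+\Gamma)\le D_t(K)+\tfrac12\,\mathbb E\,|\Gamma|_{n(t-1)}.\tag{4}$$

**Step 4: A renewal estimate.** Let $Q_0$ and $Q$ be the laws of $(\ell_0,s_0)$ and $(\ell_1,s_1)$, and let $U=\sum_{k\ge0}Q^{*k}$. For a signed measure $a$ on $\mathbb N_0\times\mathbb R^d$, let $a_t$ be its slice at time $t$, and put $\hat a(z,\beta)=\int z^te^{\beta\cdot s}a(dt,ds)$. The equation $\hat Q(e^{-\Lambda(\beta)},\beta)=1$ defines an analytic function near $0\in\mathbb C^d$, with

$$\Lambda(\beta)=\tfrac12\beta^\top\Sigma\beta+O(|\beta|^3),\qquad\Sigma=\mathbb E(s_1s_1^\top)/\mathbb E\ell_1 .$$

By Assumption 2, $\Sigma$ is positive definite. Write $a^\sharp(\beta)=\hat a(e^{-\Lambda(\beta)},\beta)$. Let $\varphi_v$ be the $N(0,v)$ density and $\varphi=\varphi_1$. The next lemma follows the usual Fourier method of renewal theory [5].

**Lemma 2.** *Suppose $\int e^{c(t+|s|)}d|a|<\infty$ for some $c>0$.*

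*(i) If $a^\sharp$ vanishes near $0$, then $\|(a*U)_t\|$ decays exponentially.*

*(ii) If $d=1$ and $a^\sharp(\beta)=A\beta^2+O(\beta^3)$, then $\|(a*U)_t-A\varphi''_{t\Sigma}/\mathbb E\ell_1\|=O(t^{-3/2})$.*

*Proof.* Let $\chi$ be a Schwartz function whose Fourier transform $\hat\chi$ equals $1$ near $0$ and is supported in a small ball. We use the Sobolev bound

$$\|\psi\|_1\le C\sum_{|\alpha|\le d}\|\partial^\alpha\hat\psi\|_2.\tag{5}$$

The derivatives of $\hat q$ are bounded and square integrable, and $|\hat q|$ is bounded away from $1$ outside any neighborhood of $0$. So (5) gives $\|(\delta_0-\chi)*q^{*n}\|\le Ce^{-cn}$. Conditioning on $\mathcal E$ expresses $U_t$ as a mixture, of mass at most one, of translates of the $q^{*n}$. As in (2), the terms with $n<ct$ have exponentially small mass. Therefore $\|(\delta_0-\chi)*U_t\|$ decays exponentially, and so does $\|(\delta_0-\chi)*(a*U)_t\|$.

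It remains to treat $\chi*(a*U)_t$. By aperiodicity there is $r>1$ such that the only zero of $1-\hat Q(z,0)$ in $|z|\le r$ is the simple zero $z=1$. By Rouché's theorem, for small $\beta$ the only zero of $1-\hat Q(z,\beta)$ there is $e^{-\Lambda(\beta)}$. Decreasing $r$ if necessary, we extract the coefficient of $z^t$ in $\hat a/(1-\hat Q)$ by residues:

$$\int e^{\beta\cdot s}(a*U)_t(ds)=k(\beta)\,a^\sharp(\beta)\,e^{t\Lambda(\beta)}+O(r^{-t}).$$

Here $k$ is analytic and $k(0)=1/\mathbb E\ell_1$. The error is analytic in $\beta$, so its derivatives are also $O(r^{-t})$ on a smaller ball. Setting $\beta=i\theta$, multiplying by $\hat\chi(\theta)$ and using (5) proves (i).

For (ii), rescale space by $\sqrt t$, which preserves $L^1$ norms. At $\beta=i\theta/\sqrt t$, the main term times $\hat\chi(\theta/\sqrt t)$ differs from $-A\theta^2e^{-\Sigma\theta^2/2}/(t\,\mathbb E\ell_1)$ by at most $Ct^{-3/2}e^{-c\theta^2}$. The same bound holds for the first derivative in $\theta$. Apply (5) again. ∎

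Call $K$ a *stopped mark* if it meets the following two conditions.

- It is determined by independent auxiliary randomness and $\omega_1,\dots,\omega_\sigma$, where $\sigma$ is a stopping time with exponential tails.
- $|K|$ is bounded by a fixed finite measure with exponential tails.

Define a signed measure $M$ by

$$\int\psi\,dM=\mathbb E\int\psi\Big(1+\sum_{i=1}^{\sigma}\ell_i,\ h+\sum_{i=1}^{\sigma}s_i\Big)K(dh),$$

and put $a=Q_0-Q_0*M$. A sum of an exponentially tailed number of i.i.d. exponentially tailed terms has exponential tails, even when their number depends on the terms [13, Proposition 12]. So Lemma 2 applies to $a$.

Decompose $\delta_0^{(t)}$ according to the last cycle boundary $t-j\le t$, and $K^{(t-1)}$ according to the last boundary $t-1-j\le t-1$. Discard the exponentially unlikely events that $\omega_0$, respectively $\omega_\sigma$, is not yet complete. The running sums at these boundaries have measures $(Q_0*U)_{t-j}$ and $(Q_0*M*U)_{t-j}$. Both are then continued by the same kernel, of mass $\mathbb P(\ell_1>j)$. Hence

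$$2D_t(K)\le\sum_{j=0}^t\mathbb P(\ell_1>j)\,\|(a*U)_{t-j}\|+Ce^{-ct}.\tag{6}$$

For small real $\beta$, let $\mathbb P_\beta$ make the cycles i.i.d. with density $e^{\beta\cdot s_1-\Lambda(\beta)\ell_1}$ relative to their original law. If $\sigma$ is $\mathbb P_\beta$-almost surely finite, Wald's likelihood ratio identity gives

$$a^\sharp(\beta)=Q_0^\sharp(\beta)\Big(1-e^{-\Lambda(\beta)}\,\mathbb E_\beta\int e^{\beta\cdot h}K(dh)\Big).\tag{7}$$

**Step 5: Sufficiency in (b).** Let $\nu$ have mean zero and lie on no hyperplane. Its conditional covariance on a large ball is invertible. Center $h$ on that ball and multiply by a suitable matrix. This gives a bounded, compactly supported $w:\mathbb R^d\to\mathbb R^d$ with

$$\int w\,d\nu=0,\qquad\int h\,w(h)^\top\nu(dh)=I .$$

Let $\lambda=w\nu$, a vector of $d$ signed measures. For $y\in\mathbb R^d$, the measure $y\cdot\lambda$ has mass zero and first moment $y$. Put $\varepsilon_0=1/(2\sup|w|)$. Then $\nu+y\cdot\lambda$ is a probability measure whenever $|y|\le2\varepsilon_0$.

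**Lemma 3.** *Let $\nu_0$ be a signed measure with mass one and mean zero, such that $|\nu_0|$ has exponential tails. There is a random vector $F_0$ with $|F_0|\le\varepsilon_0$ and $\mathbb EF_0=0$ such that $D_t(\nu_0+F_0\cdot\lambda)$ decays exponentially.*

*Proof.* Near $0$ we can write

$$\int e^{\beta\cdot h}\lambda(dh)=B(\beta)^\top\beta,\qquad e^{\Lambda(\beta)}-\int e^{\beta\cdot h}\nu_0(dh)=\beta\cdot b(\beta),$$

with $B,b$ analytic, $B(0)=I$ and $b(0)=0$. Put $\psi=B^{-1}b$. By (6), (7) and Lemma 2(i), it suffices to find a stopped $F_0$ with $|F_0|\le\varepsilon_0$ and $\mathbb E_\beta F_0=\psi(\beta)$ for small real $\beta$.

Truncate, center and rescale $s_1$ to obtain $\xi\in[-1,1]^d$ with $\mathbb E\xi=0$ and $\mathbb E(\xi s_1^\top)$ invertible. This matrix is the derivative at $0$ of $m(\beta)=\mathbb E_\beta\xi$. The analytic inverse function theorem therefore gives a convergent expansion

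$$\psi(\beta)=\sum_{\alpha\ne0}c_\alpha\,m(\beta)^\alpha,\qquad c_\alpha\in\mathbb R^d.$$

Choose $L\ge1$ with $\sum_\alpha|c_\alpha|(2/L)^{|\alpha|}\le\varepsilon_0$.

For any chosen $i$, a cycle supplies a coin with success probability $(1+m_i(\beta))/2$. Apply the Nacu–Peres theorem to $p\mapsto\frac12+L(p-\frac12)$ on $|p-\frac12|\le1/(4L)$. For all small $\beta$, it produces a random sign with mean $Lm_i(\beta)$.

Now select $\alpha$ with probability $|c_\alpha|L^{-|\alpha|}/\varepsilon_0$, and set $F_0=0$ with the remaining probability. This is the usual randomization of a power series, as in [13]. Using successive cycles, generate $\alpha_i$ independent signs of type $i$ for each $i$. Let $F_0$ be their product times $\varepsilon_0c_\alpha/|c_\alpha|$. Then $\mathbb E_\beta F_0=\psi(\beta)$, and in particular $\mathbb EF_0=0$. Since $\mathbb P(|\alpha|\ge n)\le2^{-n}$, the number of cycles used has exponential tails under $\mathbb P$. It is finite under $\mathbb P_\beta$ for small $\beta$. ∎

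If $\nu$ has exponential tails, take $\nu_0=\nu$. The mark $\nu+F_0\cdot\lambda$ is a probability measure with expectation $\nu$, and Lemma 1 proves (b).

**Step 6: Sufficiency in (a).** We offset each large jump $h$ by small jumps, placed on paths that drift in the direction of $h$. Polynomial likelihood ratios are affordable, so the drift can be completed in time of order $|h|^2/\log|h|$.

**Lemma 4.** *For all $h$ with $x=|h|$ sufficiently large, there are a function $L_h(\gamma)$ and a signed measure $\eta_h$, measurable in $h$, with these properties:*

- *$0\le L_h\le2\sqrt x$ and $\mathbb EL_h=1$;*
- *$\eta_h$ has mass zero, mean zero, norm at most $Cx$, and support in the ball of radius $2$;*
- *the mark $\Gamma_h=\delta_h-\delta_0+\eta_h-L_h\,(h\cdot\lambda)$ satisfies $\sum_{n\ge0}|\Gamma_h|_n\le Cx^2/\log x$.*

*Proof.* *The drift.* Let $N=2^J$ satisfy $Ax^2/\log x\le N<2Ax^2/\log x$, where the constant $A$ is chosen below. Put

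$$k=\lceil x\rceil,\qquad u=h/k,\qquad k_j=\lceil k2^{-3(J-j)/4}\rceil\quad(0\le j\le J).$$

Let $W_j$ be uniform on $\{0,u,\dots,(k_j-1)u\}$, independently of each other and of $\gamma$. For large $x$ we have $W_0=0$. Set $v_i=(W_j-W_{j-1})/2^{j-1}$ for $2^{j-1}<i\le2^j$, $1\le j\le J$, and $v_i=0$ otherwise. Then $v_1+\dots+v_{2^j}=W_j$, and $|v_i|\le2xN^{-3/4}2^{-j/4}$ in block $j$. Consequently

$$\max_i|v_i|\le x^{-1/3},\qquad\sum_i|v_i|^2\le7x^2/N\le7A^{-1}\log x .$$

Let $\mathsf P'$ be the law of $(\gamma_i+v_i)_{i\ge1}$.

*The density.* Write $\phi(y)=1-|y|^2/r_0^2$. For small $v\neq0$, let $r_v(y)=q(y-v)/q(y)$ if $\phi(y)\ge|v|^{1/2}$. Let $r_v(y)=1$ in all other cases. On the first set, $|r_v-1|\le C|v|/\phi\le1/2$. Off it, both $q$ and $q(\cdot-v)$ are at most $C|v|^{60}$. Thus

$$\|r_vq-q(\cdot-v)\|_1\le C|v|^{60},\qquad\mathbb E(r_v(\gamma_1)-1)^2\le C|v|^2,\qquad\mathbb E\,r_v(\gamma_1)^{33}\le1+C_1|v|^2 .$$

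Choose $A=7C_1$ and put $\Pi=\prod_{i\le N}r_{v_i}(\gamma_i)$. Given $W$, we have $\mathbb E\Pi^{33}\le x$, and so $\mathbb E(\Pi;\Pi>\sqrt x)\le x^{-15}$. Also, $\Pi\mathsf P$ is within $CNx^{-20}$ of the conditional law of $\gamma+v$. Average $\min(\Pi,\sqrt x)$ over $W$ and normalize it to have mean one. The result $L_h$ depends only on $\gamma_1,\dots,\gamma_N$ and satisfies

$$0\le L_h\le2\sqrt x,\qquad\|L_h\mathsf P-\mathsf P'\|\le Cx^{-15}.\tag{8}$$

*The correction.* By (8), $m:=\mathbb E(L_hG_N)=\mathbb EW_J+O(1)=h/2+O(1)$. The measure

$$a=(\delta_h-\delta_0+\eta_h)*q^{*N}-(h\cdot\lambda)*\mathbb E(L_h\delta_{G_N})$$

has mass zero and mean zero. Its second moment matrix is

$$hh^\top-hm^\top-mh^\top-\int yy^\top(h\cdot\lambda)(dy)+\int yy^\top\eta_h(dy).$$

The first four terms sum to $O(x)$. Choose $\eta_h$ to cancel them, as a linear combination of the measures $\delta_y+\delta_{-y}-2\delta_0$, where $y$ is a coordinate vector or a sum of two.

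*Late times.* The measure $a$ has norm $O(x)$ and support in a ball of radius $O(x^2)$. For $n>x^{14}$, (3) gives

$$|\Gamma_h|_n=\|a*q^{*(n-N)}\|\le Cx^7n^{-3/2}.$$

These terms sum to $O(1)$.

*Earlier times.* Clearly $|\Gamma_h|_0\le Cx$. For $1\le n\le x^{14}$ we make three replacements.

- Replace $L_h\mathsf P$ by $\mathsf P'$. By (8), this changes $|\Gamma_h|_n$ by $O(x^{-14})$.
- Drop $\eta_h$. By (3) with $j=2$, the change is $O(x/n)$.
- Replace $h\cdot\lambda$ by $k(\delta_u-\delta_0)$, which has the same mass and mean. Conditioning on $W$ and using (3), the change is again $O(x/n)$.

The total error over these $n$ is $O(x\log x)$. We are left with

$$\Gamma'=\mathsf P\otimes(\delta_h-\delta_0)-\mathsf P'\otimes k(\delta_u-\delta_0).$$

Since $k(\delta_u-\delta_0)*\mathcal L(W_J)=\delta_h-\delta_0$, we have $|\Gamma'|_n=0$ for $n\ge N$.

Under $\mathsf P'\otimes\delta_y$, the vector that defines $|\cdot|_{2^j}$ is a function of the unshifted sequence and of $(y+W_j,\dots,y+W_J)$. Translating $W_i$ by $u$ changes its law by $2/k_i$. For $2^j\le n<2^{j+1}\le N$, monotonicity therefore gives

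$$|\Gamma'|_n\le|\Gamma'|_{2^j}\le2+2k\sum_{i=j}^Jk_i^{-1}\le C2^{3(J-j)/4}.$$

Hence $\sum_{n\ge1}|\Gamma'|_n\le C\sum_{j<J}2^j2^{3(J-j)/4}\le CN$. ∎

Now let $\nu$ satisfy the conditions in (a). Choose $R$ so large that Lemma 4 applies for $|h|>R$ and $2\int_{|h|>R}|h|^{3/2}d\nu\le\varepsilon_0$. Define

$$\nu_0=\nu-\int_{|h|>R}(\delta_h-\delta_0+\eta_h-h\cdot\lambda)\,\nu(dh),\qquad F=\int_{|h|>R}(1-L_h)\,h\,\nu(dh).$$

The signed measure $\nu_0$ has compact support, mass one and mean zero. Also $|F|\le\varepsilon_0$ and $\mathbb EF=0$. With $F_0$ from Lemma 3,

$$K=\nu+(F_0+F)\cdot\lambda=(\nu_0+F_0\cdot\lambda)+\int_{|h|>R}\Gamma_h\,\nu(dh).$$

The first expression shows that $K$ is a probability measure with $\mathbb EK=\nu$. The second, together with (2), (4) and Lemmas 3 and 4, gives

$$\sum_tD_t(K)\le C+C\int_{|h|>R}\frac{|h|^2}{\log|h|}\,\nu(dh)<\infty .$$

Lemma 1 completes the proof of Theorem 1. ∎

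### Complexity and variance of the estimator

In dimension one, Theorem 1 allows arbitrarily small variance but excludes variance zero. We now find how the expected meeting time must grow as the variance decreases. Time averaging, as in [9, 15], reaches variance $\varepsilon$ with order $1/\varepsilon$ terms. Over all couplings, a logarithmic number of terms suffices on average, and the leading constant is the same for every chain. Here $\tau$ counts the terms of $\hat H$, not the work needed to simulate the coupling.

### Theorem 2:

Under **assumptions 1** and **2** with $d=1$, as $\varepsilon\downarrow0$,

$$\inf\big\{\mathbb E\tau:\ \mathbb E(\hat H-\mu)^2\le\varepsilon\big\}=\frac{\log(1/\varepsilon)}{\sqrt{2\pi e}}+O(1).$$

The infimum is over all couplings, and the $O(1)$ term may depend on the chain and on $f$.

***Proof:***

Again take $\mu=0$. Note that $\varphi(1)=1/\sqrt{2\pi e}$.

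We begin with the lower bound. Let $T_j$ be the law of the sum of $f$ over the first $j$ states of $\omega_1$, restricted to $\{\ell_1>j\}$. The measure $T$ with these slices has mass $\mathbb E\ell_1$, and $\mathcal L(S_t)=(Q_0*T*U)_t$ up to exponentially small mass. Apply Lemma 2(ii) to $Q_0*T*(\delta_{(0,0)}-\delta_{(1,0)})$, for which $A=\Sigma\,\mathbb E\ell_1/2$. This gives

$$\big\|\mathcal L(S_t)-\mathcal L(S_{t-1})-\tfrac\Sigma2\varphi''_{t\Sigma}\big\|=O(t^{-3/2}).$$

For $0<\zeta\le1$, let $\psi$ equal $1$ on $[-1,1]$, vanish outside $[-1-\zeta,1+\zeta]$, and be linear in between. Since $\varphi''(\pm1)=0$, we have $\int\psi\varphi''=-2\varphi(1)+O(\zeta^2)$. Thus

$$\Big|\mathbb E\psi\Big(\frac{S_t}{\sqrt{t\Sigma}}\Big)-\mathbb E\psi\Big(\frac{S_{t-1}}{\sqrt{t\Sigma}}\Big)\Big|\ge\frac{\varphi(1)-C\zeta^2}{t}-Ct^{-3/2}.$$

By (1), for any coupling with $\mathbb E\hat H^2\le\varepsilon$, the left side is at most $\mathbb P(\tau>t)+\sqrt\varepsilon/(\zeta\sqrt{t\Sigma})$. For $t\le1/\varepsilon$, choose $\zeta=(\varepsilon t)^{1/6}$ to obtain

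$$\mathbb P(\tau>t)\ge\frac{\varphi(1)-C(\varepsilon t)^{1/3}}{t}-Ct^{-3/2}.$$

Summing over $1\le t\le1/\varepsilon$ gives $\mathbb E\tau\ge\varphi(1)\log(1/\varepsilon)-C$.

For the upper bound, let $\rho$ be uniform on $\{\pm\sqrt\Sigma\}$. The deterministic marks $\delta_0$ and $\rho$ are stopped marks with $\sigma=0$. By (7), they have $A=\Sigma/2$ and $A=0$ respectively in Lemma 2(ii). Since $\|\varphi''_{t\Sigma}\|_1=4\varphi(1)/(t\Sigma)$, inequality (6) yields

$$D_t(\delta_0)\le\frac{\varphi(1)}t+Ct^{-3/2},\qquad D_t(\rho)\le Ct^{-3/2}.\tag{9}$$

We construct a mark that behaves like $\delta_0$ at early times and like $\rho$ at late times. Let $v=\operatorname{Var}\gamma_1$, $n=\lceil\Sigma^2/(4v\varepsilon)\rceil$ and $G=G_{2n}-G_n$. Define $b>0$ by $((1+b)^2-1)nv=\Sigma$, and take $K=\delta_{bG}$. Then $b\le\Sigma/(2nv)$, so $\mathbb E(bG)^2\le\Sigma^2/(4nv)\le\varepsilon$.

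For $1\le j\le n$, the variable $G$ is a function of $\gamma_{j+1},\gamma_{j+2},\dots$. Conditioning on these and using (3) gives $|K-\delta_0|_j\le C\,\mathbb E|bG|/\sqrt j\le C/\sqrt{nj}$. By (2), (4) and (9),

$$D_t(K)\le\frac{\varphi(1)}t+\frac C{\sqrt{nt}}+Ct^{-3/2}\qquad(t\le n).\tag{10}$$

For $j\ge2n$ we have $|K-\rho|_j=\|a*q^{*(j-n)}\|$, where $a=\mathcal L((1+b)G)-\mathcal L(G)*\rho$. By the choice of $b$, the measure $a$ annihilates quadratic polynomials. Let $|\psi'''|\le1$. After subtracting a quadratic we may assume $|\psi'(y)|\le y^2/2$ and $|\psi''(y)|\le|y|$. Comparing each part of $a$ with $\mathcal L(G)$,

$$\Big|\int\psi\,da\Big|\le Cb\,\mathbb E|G|^3+C(\mathbb E|G|+1)\le C\sqrt n .$$

Convolving a function bounded by one with $q^{*(j-n)}$ gives a function with third derivative $O(j^{-3/2})$. Hence $|K-\rho|_j\le C\sqrt n\,j^{-3/2}$. By (2), (4) and (9), there is a constant $C_2\ge1$ such that

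$$D_t(K)\le C\sqrt n\,t^{-3/2}\qquad(t>C_2n).$$

For $n<t\le C_2n$, monotonicity and (10) give $D_t(K)\le C/n$. Summing over the three ranges, Lemma 1 provides a coupling with $\mathbb E\hat H^2\le\varepsilon$ and

$$\mathbb E\tau\le1+\sum_{t\ge1}D_t(K)\le\varphi(1)\log n+C\le\frac{\log(1/\varepsilon)}{\sqrt{2\pi e}}+C.\qquad∎$$
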